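\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\La}{\Lambda}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\rel}{\mathrel{\Join}}
\numberwithin{equation}{section}

\begin{document}

\title{Generalized semimodularity: a proof by Vieta's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinelis proved that, for $n\ge2$ and any transitive relation, a generalized $(n{:}2)$-semimodular function of $n$ arguments in a distributive lattice is generalized $n$-semimodular. We give a short, self-contained proof of this theorem in its full generality. If meet is read as addition and join as multiplication, then the order statistics of $f_1,\dots,f_n$ are the coefficients of $(t+f_1)\cdots(t+f_n)$. This polynomial does not change when two entries are replaced by their meet and join, and the theorem follows by considering a lexicographically minimal counterexample. The proof uses no representation theorem, no sorting algorithm, and no induction on $n$.
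\end{abstract}

\maketitle

\tableofcontents

\section{Summary and discussion}\label{summary}

Many inequalities in combinatorial optimization and probability describe the effect of replacing two elements of a lattice by their meet and join. Submodularity \cite{lovasz} and the hypothesis of the FKG inequality \cite{fkg} are of this kind. A theorem of Pinelis \cite{pinelis} passes from such statements about two elements to statements about $n$ elements. Its consequences in \cite{pinelis} include inequalities for permanents and for elementary symmetric functions, and correlation inequalities for order statistics. The purpose of this note is to simplify its proof.

Let $L$ be a distributive lattice, let $n\ge2$, and write $[n]:=\{1,\dots,n\}$. The \emph{order statistics} of $f=(f_1,\dots,f_n)\in L^n$ are
\begin{equation}\label{eq:os}
f_{n:k}:=\bigwedge_{J\subseteq[n],\ |J|=k}\ \bigvee_{i\in J}f_i\qquad(k\in[n]),
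\end{equation}
and we put $f^*:=(f_{n:1},\dots,f_{n:n})$. Call $f$ \emph{ordered} if $f_1\le\dots\le f_n$. In that case $f^*=f$, because the smallest of the joins in \eqref{eq:os} is the one over $J=[k]$, which equals $f_k$. For $j\in[n-1]$, let
\begin{equation*}
T_jf:=(f_1,\dots,f_{j-1},\,f_j\wedge f_{j+1},\,f_j\vee f_{j+1},\,f_{j+2},\dots,f_n).
\end{equation*}

Let $\rel$ be a transitive, not necessarily reflexive, relation on a set $\RR$. In the terminology of \cite{pinelis}, a function $\La\colon L^n\to\RR$ is \emph{generalized $(n{:}2)$-semimodular} if
\begin{equation}\label{eq:hyp}
\La(f)\rel\La(T_jf)
\end{equation}
for all $f\in L^n$ and $j\in[n-1]$. It is \emph{generalized $n$-semimodular} if
\begin{equation}\label{eq:concl}
\La(f)\rel\La(f^*)
\end{equation}
for all $f\in L^n$.

\begin{theorem}[Pinelis {\cite[Theorem~1.1]{pinelis}}]\label{th}
Let $L$ be a distributive lattice, $n\ge2$, and $\rel$ a transitive relation on $\RR$. Then every generalized $(n{:}2)$-semimodular function $\La\colon L^n\to\RR$ is generalized $n$-semimodular. Moreover, it is enough to assume \eqref{eq:hyp} for those $f$ and $j$ that satisfy $f_1\le\dots\le f_j$.
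\end{theorem}

The last sentence is the refinement noted in \cite{pinelis} right after the theorem. All proofs are in Section~\ref{proofs}. The proof of Theorem~\ref{th} takes three short paragraphs and does not depend on any of the works cited below.

\begin{remark}\label{rem:distr}
Distributivity cannot be omitted; see \cite[Remark~1.2]{pinelis}. We use it twice: to pass to a finite sublattice, and to multiply out a product of linear polynomials.
\end{remark}

\begin{remark}\label{rem:compare}
The proof in \cite{pinelis} builds a specific path from $f$ to $f^*$, modeled on insertion sort. It proceeds by induction on $n$ and records the path in a doubly indexed array. To identify the end of the path, it represents $L$ as a lattice of functions by the Birkhoff--Stone theorem, and then verifies a system of pointwise inequalities by a second induction. That verification can be replaced by quoting the correctness of the insertion network \cite[Section~5.3.4]{knuth}, but the representation theorem is still used and the work is only moved into the quoted result.

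The other route known to us goes through the recursion
\begin{equation*}
f_{n:k}=f_{n-1:k}\wedge(f_{n-1:k-1}\vee f_n)\qquad(1<k<n)
\end{equation*}
of Gerlach \cite[Proposition~1]{gerlach2}, who had studied \eqref{eq:os} as a notion of sorting in \cite{gerlach1}. Schwanke \cite[Lemma~3.3 and Theorem~3.5]{schwanke} used this recursion to prove a form of Theorem~\ref{th} in which $\rel$ is equality and all pairs of positions are allowed. This route avoids the representation theorem, but it keeps the induction on $n$ and the computation of each intermediate tuple.

In the proof below, no path is constructed. We look at a single application of $T_j$, and so there are no intermediate tuples to compute and no end point to identify.
\end{remark}

The ingredients of our proof have precedents. The identity $(T_jf)^*=f^*$ is essentially \cite[Lemma~3.1]{schwanke}, where it is checked by splitting the index sets into cases; here it is read off from a quadratic polynomial. Regarding an idempotent operation as addition is the standard device of tropical algebra; see \cite{kalisnik-lesnik} for symmetric polynomials in that setting. The pairing of an invariant with an extremal choice is the familiar pattern of uncrossing arguments for submodular set functions, cf.\ \cite{lovasz,schrijver}. For integers under $\gcd$ and $\operatorname{lcm}$, the same pattern appears in the reduction of a diagonal matrix to Smith normal form and in Problem~A3 of the 2008 Putnam competition, where lexicographic descent is a standard way to prove termination. What we add is the observation that these ideas, put together, prove Theorem~\ref{th} directly.

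\section{Illustrations and applications}\label{examples}

\subsection{Divisibility}

Let $L$ be the set of divisors of $60$, with $\wedge=\gcd$ and $\vee=\operatorname{lcm}$. Applying $T_j$ each time at the first $j$ for which $f_j$ does not divide $f_{j+1}$, we get
\begin{equation*}
(12,10,15)\xrightarrow{\,T_1\,}(2,60,15)\xrightarrow{\,T_2\,}(2,15,60)\xrightarrow{\,T_1\,}(1,30,60).
\end{equation*}
Both halves of the proof can be seen here. All four triples have the same order statistics, $(1,30,60)$. Also, at each step the first entry that changes is replaced by a proper divisor of itself.

\subsection{One pair of positions per tuple}

Since the proof follows no prescribed path, it also works when $\La$ is known to behave well at only one pair of positions, which may depend on $f$ and need not be adjacent. For $i<j$ in $[n]$, let $T_{ij}f$ be obtained from $f$ by putting $f_i\wedge f_j$ in position $i$ and $f_i\vee f_j$ in position $j$.

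\begin{proposition}\label{prop}
Let $L$ be a distributive lattice, $n\ge2$, $\rel$ a transitive relation on $\RR$, and $\La\colon L^n\to\RR$. Suppose that for each $f\in L^n$ that is not ordered there exist $i<j$ such that
\begin{equation}\label{eq:pair}
f_i\not\le f_j\quad\text{and}\quad\La(f)\rel\La(T_{ij}f).
\end{equation}
Then $\La(f)\rel\La(f^*)$ for each $f\in L^n$ that is not ordered.
\end{proposition}

Nothing is assumed here about ordered tuples, so $\rel$ may be a strict inequality.

\begin{example}
Let $L$ be the lattice of finite subsets of a set, let $c_1<\dots<c_n$ be real numbers, and put $\La(A):=\sum_kc_k|A_k|$ for $A=(A_1,\dots,A_n)\in L^n$. If $i<j$ and $A_i\not\subseteq A_j$, then
\begin{equation*}
\La(T_{ij}A)-\La(A)=(c_j-c_i)\,|A_i\setminus A_j|>0.
\end{equation*}
By Proposition~\ref{prop}, $\sum_kc_k|A_k|<\sum_kc_k|A_{n:k}|$ unless $A_1\subseteq\dots\subseteq A_n$.
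\end{example}

\section{Proofs}\label{proofs}

We order $L^n$ lexicographically: $g$ \emph{precedes} $f$ if $g\ne f$ and $g_i<f_i$ at the first position $i$ where they differ. This is a strict partial order, so every nonempty finite subset of $L^n$ has a minimal element.

\begin{proof}[Proof of Theorem~\ref{th}]
For any given $f$, the meets of joins of $f_1,\dots,f_n$ form a finite set that is closed under $\wedge$ and, by distributivity, under $\vee$. Restricting $\La$ to tuples from this sublattice, we may assume that $L$ is finite.

Write $a+b$ for $a\wedge b$ and $ab$ for $a\vee b$. By distributivity, $L$ is then a commutative semiring, with its top as zero and its bottom as unit. For polynomials over $L$ in a formal variable $t$, definition \eqref{eq:os} is Vieta's formula
\begin{equation}\label{eq:vieta}
(t+f_1)\cdots(t+f_n)=t^n+f_{n:1}t^{n-1}+\dots+f_{n:n}.
\end{equation}
The pair $(a\wedge b,\,a\vee b)$ has the same meet and join, that is, the same sum and product, as the pair $(a,b)$. So $T_j$ does not change the factor $(t+f_j)(t+f_{j+1})=t^2+(f_j+f_{j+1})t+f_jf_{j+1}$ in \eqref{eq:vieta}, and hence $(T_jf)^*=f^*$.

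Suppose that \eqref{eq:concl} fails for some $f$, and take such an $f$ that is lexicographically minimal. It is not ordered, since otherwise $f^*=f=T_1f$ and \eqref{eq:concl} would be an instance of \eqref{eq:hyp}. Let $j$ be the first index with $f_j\not\le f_{j+1}$. Then $f_j\wedge f_{j+1}<f_j$, so $T_jf$ precedes $f$. By \eqref{eq:hyp} and minimality,
\begin{equation*}
\La(f)\rel\La(T_jf)\rel\La\big((T_jf)^*\big)=\La(f^*),
\end{equation*}
and transitivity gives a contradiction. In both uses of \eqref{eq:hyp} we had $f_1\le\dots\le f_j$, so the last sentence of the theorem is proved as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The hypothesis passes to sublattices, so we may again assume that $L$ is finite. Since the factors in \eqref{eq:vieta} commute, the argument after \eqref{eq:vieta} gives $(T_{ij}f)^*=f^*$ for all $i<j$. Suppose that the conclusion fails, and let $f$ be lexicographically minimal among the tuples that are not ordered and violate \eqref{eq:concl}. Choose $i<j$ as in \eqref{eq:pair} and put $g:=T_{ij}f$. Then $\La(f)\rel\La(g)$, $g^*=f^*$, and $g$ precedes $f$. If $g$ is ordered, then $g=g^*=f^*$. If it is not, then $\La(g)\rel\La(g^*)=\La(f^*)$ by minimality. In either case $\La(f)\rel\La(f^*)$, a contradiction.
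\end{proof}

\end{document}
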